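# THE EXACT MINIMAX ERROR FOR REGULARIZED LEAST SQUARES WITH ONE GRADIENT AND ONE SPLITTING SOLVE PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Bregman operator splitting minimizes $\frac12\|Au-f\|^2+\psi(Bu)$ over a closed convex set. Each iteration evaluates one gradient of the first term and then solves one subproblem involving $B$ exactly. We determine, for every $N$, the minimax objective error of all deterministic or randomized methods that access $A$ and $B$ through $N$ iterations in this order. The worst case is over all dimensions and all problems with $\|A\|^2\le L$, $\psi$ convex and $\Delta$-Lipschitz, $\|u^*\|\le D$ and $\|Bu^*\|\le R$. The methods know $N$ and these four bounds. The minimax error is an explicit one-variable minimum, attained by a deterministic algorithm. For fixed bounds it equals
$$\frac{\Delta R}{2N}+\sqrt{\frac{LD^2\Delta R}{8}}\;N^{-3/2}+O(N^{-2}),$$
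so the costs of the smooth and nonsmooth terms do not add. We also find all pairs $(C_1,C_2)$ for which the guarantee $C_1LD^2/N^2+C_2\Delta R/N$ is possible. The expansion and the set of pairs are unchanged for unconstrained problems.

*Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C60.

*Key words and phrases.* Bregman operator splitting, accelerated ADMM, lower complexity bound, minimax optimal method, randomized algorithms.

## 1. Introduction

This paper asks how far the convergence estimates for accelerated splitting methods can be improved on the problem
$$\min_{u\in U}\ F(u):=H(u)+\psi(Bu),\qquad H(u):=\tfrac12\|Au-f\|^2.\tag{1.1}$$
Here $U\subseteq\mathbb R^n$ is closed and convex, $A$ and $B$ are real matrices, and $\psi$ is convex and Lipschitz continuous. In imaging applications the proximal map of $\psi$ is cheap. The work lies in products with $A$ and $A^T$ and in subproblems involving $B$.

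Bregman operator splitting (BOS) [17] linearizes $H$ within the alternating direction method of multipliers (ADMM). A variable stepsize version was introduced in [2], and its $O(1/N)$ rate was proved in [7]. Nesterov acceleration was added in [13]. Chen, Li, Ouyang and Pasiliao [3] combined acceleration with backtracking from a Barzilai–Borwein stepsize. Their algorithms ABOSVS-I and ABOSVS-II have the form
$$\begin{cases}u_i^{md}=(1-\alpha_i)u_i^{ag}+\alpha_iu_i,\\ u_{i+1}=\arg\min_{u\in U}\big\{\langle\nabla H(u_i^{md}),u\rangle+\frac{\eta_i}2\|u-u_i\|^2+\frac{\rho_i^u}2\|Bu-w_i+\lambda_i/\rho_i^u\|^2\big\},\\ w_{i+1}=\operatorname{prox}_{\psi/\rho_i^w}(Bu_{i+1}+\lambda_i/\rho_i^w),\\ \lambda_{i+1}=\lambda_i-\rho_i^\lambda(w_{i+1}-Bu_{i+1}),\\ u_{i+1}^{ag}=(1-\alpha_i)u_i^{ag}+\alpha_iu_{i+1}.\end{cases}\tag{1.2}$$

Place the starting point at $0\in U$, and suppose that (1.1) has a solution $u^*$ such that
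$$\|A\|^2\le L,\qquad\|u^*\|\le D,\qquad\|Bu^*\|\le R,\qquad\psi\text{ is }\Delta\text{-Lipschitz}.\tag{1.3}$$
Theorem 3.7 of [3] bounds the error of ABOSVS-II after $N$ iterations by
$$\frac{2\sigma L(D^2+C)}{(N+1)^2}+\frac{2\sigma L}{\eta_{\min}}\cdot\frac{R^2+2\Delta^2}{N+1},$$
where $\sigma>1$, $C\ge0$ and $\eta_{\min}\le L$ are line search parameters. For all such parameters this is at least $2LD^2/(N+1)^2+4\sqrt2\,\Delta R/(N+1)$. When $H$ is kept in the subproblem without linearization, the bound $\Delta R/N$ is available [8].

Two kinds of earlier results bear on the optimality of these estimates. The first kind settles orders of convergence. Ouyang and Xu [14] proved lower bounds with a $1/N^2$ term and a $1/N$ term for deterministic methods that multiply by $B$ and $B^T$. Their model excludes the exact solve in (1.2), and their constants do not match the upper bounds. Woodworth and Srebro [16] obtained order bounds for finite sums with proximal oracles, including randomized methods.

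The second kind is exact. Such results are known for linear equations [12], for smooth minimization [10, 6], and for a smooth function plus a proximable one [9, 15]. For linearized ADMM, [1] gives an exact minimax KKT residual among deterministic linear-span methods. None of these describes a rate with two competing terms.

We solve the two-term problem for every method that uses, in each iteration, a product with $A$, a product with $A^T$ and an exact solve, in this order. The method may be randomized and may use $f$, $U$ and $\psi$ without restriction. For $\theta\in I_N:=[\frac{\pi}{4N+2},\frac\pi6]$ put
$$c_j(\theta)=\frac{\cos\min\{(2j+1)\theta,\pi/2\}}{\cos\theta},\qquad\gamma(\theta)=\max_{0\le j<N}\frac{c_j(\theta)}{N-j}.\tag{1.4}$$
Theorems 3.3 and 4.3 show that the minimax error over the problems (1.3), in unrestricted dimension, is exactly $E_N:=E_N(LD^2,\Delta R)$, where
$$E_N(S,M):=\frac12\min_{\theta\in I_N}\big\{S\tan^2\theta+M\gamma(\theta)\big\}.\tag{1.5}$$

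Our main concern is the interaction of the two terms in (1.5). Minimizing them separately would give $\Delta R/(2N)+O(N^{-2})$. They cannot be minimized together, and $E_N$ contains the additional term $\sqrt{LD^2\Delta R/8}\,N^{-3/2}$. Moreover, the guarantee $C_1LD^2/N^2+C_2\Delta R/N$ is achievable for all $N$ and all bounds (1.3) if and only if
$$C_1\ge\frac{(\varphi+\cot\varphi)^2}{8}\quad\text{and}\quad C_2\ge\frac{\cos\varphi+\varphi\sin\varphi}{2}\quad\text{for some }\varphi\in(0,\pi/2].\tag{1.6}$$
The choice $\varphi=\pi/2$ gives $(\pi^2/32,\pi/4)$. This improves the constants $(2,4\sqrt2)$ above by factors of about $6.5$ and $7.2$, though our algorithm needs $L$ in advance. The first constant cannot be reduced further. The second can approach $1/2$, but only if the first tends to infinity.

The proofs borrow several ideas. The nonsmooth step of our algorithm is a relaxed Peaceman–Rachford step [11]. The hard problems are chains, as in [12, 14], with links shared between two oracles as in [16]. Their error is computed by a discrete form of the IMS localization formula [5]. Randomization is handled by conditioning random rotations on past queries, as in [4]. The new ingredient is a cosine profile continued by a tangent line. It determines both the weights of the algorithm and a chain in which quadratic links are followed by nonsmooth ones.

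### 1.1 Outline of the paper

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the matching lower bound. Section 5 derives (1.6) and the expansion of $E_N$. Section 6 concludes.

### 1.2 Notation and terminologies

Throughout, $N\ge1$ and $L,D,R,\Delta>0$. We write $\mathcal P$ for the class of problems (1.1), of any dimensions, that satisfy $0\in U$ and (1.3).

An *$N$-step method* knows $N,L,D,R,\Delta,f,U$ and $\psi$. In each of $N$ iterations it makes the following calls, in order.

1. It chooses $x$ and receives $Ax$.
2. It chooses $y$ and receives $A^Ty$.
3. It chooses $\eta>0$, $\rho\ge0$ and vectors $z,w$, and receives $\hat u$ and $B\hat u$, where
$$\hat u=\arg\min_{u\in U}\Big\{\frac\eta2\|u-z\|^2+\frac\rho2\|Bu-w\|^2\Big\}.\tag{1.7}$$

It then outputs a point $u\in U$, whose *error* is $F(u)-F(u^*)$. All choices may be arbitrary measurable functions of the known data, the earlier answers and a random seed.

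The first coordinate vector of a Euclidean space is denoted by $e$, the vector of ones by $\mathbf 1$, and the Frobenius norm by $\|\cdot\|_F$. We write $a_+=\max\{a,0\}$ and $\operatorname{prox}_{\psi/\rho}(y)=\arg\min_w\{\psi(w)+\frac\rho2\|w-y\|^2\}$.

## 2. Proposed algorithm

Fix $\theta\in I_N$ and abbreviate $c_i=c_i(\theta)$, $\gamma=\gamma(\theta)$. Let $j$ attain the maximum in (1.4). The *profile* of $\theta$ is
$$\chi_i=\begin{cases}c_i,&0\le i\le j,\\(N-i)\gamma,&j\le i\le N.\end{cases}\tag{2.1}$$
It decreases from $\chi_0=1$ to $\chi_N=0$. Define $\varphi_i\in[\theta,\pi/2]$, $\xi_i>0$ and the weights $s_i$ by
$$\chi_i=\frac{\cos\varphi_i}{\cos\theta},\qquad\xi_i=\frac{\sin\varphi_i}{\cos\theta},\qquad s_i=\chi_{i-1}-\chi_i.$$
Thus $\varphi_0=\theta$, $\varphi_N=\pi/2$, $s_N=\gamma$ and $\sum_{i=1}^Ns_i=1$.

**Lemma 2.1.** *We have $1/N\le\gamma\le2/N$, and for $1\le i\le N$,*
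$$0<s_i\le\gamma,\qquad0<\varphi_i-\varphi_{i-1}\le2\theta.$$
*The profile does not depend on the choice of the maximizer $j$, and $\varphi_i=(2i+1)\theta$ for $i\le j$.*

*Proof.* The index $0$ in (1.4) gives $\gamma\ge1/N$. The bounds on $\theta$ give
$$c_i\le\frac2{\sqrt3}\sin\frac{(N-i)\pi}{2N+1}\le\frac{2(N-i)}N,$$
so $\gamma\le2/N$.

Since $c_j>0$, we have $(2j+1)\theta<\pi/2$. Hence $\varphi_i=(2i+1)\theta$ for $i\le j$, and $s_i=2\tan\theta\sin2i\theta$ is positive and increasing for $1\le i\le j$. If $j\ge1$, then $c_{j-1}\le(N-j+1)\gamma=c_j+\gamma$, which means $s_j\le\gamma$. As $s_i=\gamma$ for $i>j$, the bounds on $s_i$ follow.

Next, $c_{j+1}\le(N-j-1)\gamma=\chi_{j+1}$. This also holds when $j+1=N$, because $c_N=0$. Therefore $\varphi_{j+1}-\varphi_j\le2\theta$. From index $j$ on, $\cos\varphi_i$ decreases in equal steps. The sine increases on $[0,\pi/2]$, so the later increments of $\varphi_i$ are no larger.

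Finally, if $l<j$ is another maximizer, then $\sum_{i>l}s_i=c_l=(N-l)\gamma$. This forces $s_i=\gamma$ for all $i>l$, so $l$ gives the same profile. $\square$

By the lemma, $\varphi_i-\varphi_{i-1}\le2\theta\le\varphi_i+\varphi_{i-1}\le\pi$. We may therefore set $\vartheta_0=0$ and
$$\vartheta_i=\vartheta_{i-1}+\arccos\frac{\cos2\theta-\cos\varphi_{i-1}\cos\varphi_i}{\sin\varphi_{i-1}\sin\varphi_i}.$$
The unit vectors $p_i=(\cos\varphi_i,\ \sin\varphi_i\cos\vartheta_i,\ \sin\varphi_i\sin\vartheta_i)^T$ then satisfy $\langle p_{i-1},p_i\rangle=\cos2\theta$. Put
$$t_i=\frac{p_{i-1}-p_i}{2\sin\theta},\qquad\zeta_i=\frac{e\cos\theta-p_i}{\sin\theta}.$$
Using $\langle t_i,p_{i-1}\rangle=\sin\theta$, one finds
$$\begin{gathered}\|t_i\|=\|\zeta_0\|=1,\qquad\langle\zeta_0,e\rangle=0,\qquad\zeta_i=\zeta_{i-1}+2t_i,\\2\langle t_i,e\rangle=s_i\cot\theta,\qquad1+\langle\zeta_{i-1},t_i\rangle=\tfrac12s_i\cot^2\theta.\end{gathered}\tag{2.2}$$

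---

**Algorithm 1**

Choose $\theta\in I_N$ and $\rho>0$. Set $z_0=0\in\mathbb R^n$, $Z_0=0\in\mathbb R^{n\times3}$, $y_0=0$ and $x_1=w_0=\operatorname{prox}_{\psi/\rho}(y_0)$.

**For** $i=1,\dots,N$:

1. Set $\eta_i=2L\tan^2\theta/s_i$ and $u_i^{md}=(\eta_i/L)(z_{i-1}+Z_{i-1}t_i)$.
2. Compute
$$u_i=\arg\min_{u\in U}\Big\{\langle\nabla H(u_i^{md}),u\rangle+\frac{\eta_i}2\|u-z_{i-1}\|^2+\frac\rho2\|Bu-x_i\|^2\Big\}.$$
3. Set $z_i=2u_i-z_{i-1}$ and $Z_i=Z_{i-1}+2u_it_i^T$.
4. Set $y_i=2Bu_i-x_i$, $w_i=\operatorname{prox}_{\psi/\rho}(y_i)$ and
$$x_{i+1}=\Big(1-\frac{s_i}\gamma\Big)x_i+\frac{s_i}\gamma(2w_i-y_i).$$

**Output** $u^{ag}=\sum_{i=1}^Ns_iu_i$.

---

Step 2 is the solve (1.7) with $z=z_{i-1}-\nabla H(u_i^{md})/\eta_i$, and $u^{ag}\in U$. So Algorithm 1 is an $N$-step method. It uses the same subproblems as (1.2) and stores a fixed number of vectors.

## 3. Convergence analysis

We estimate the two terms of $F$ separately. Fix $u\in U$, and write
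$$\nu_i=\rho(Bu_i-x_i),\qquad T=\sum_{i=1}^Ns_i\langle\nu_i,Bu_i-Bu\rangle.$$

**Lemma 3.1.** *The output of Algorithm 1 satisfies*
$$H(u^{ag})-H(u)+T\le\tfrac12L\tan^2\theta\,\|u\|^2.$$

*Proof.* A tilde on $u_i$, $u_i^{md}$ or $z_i$ denotes subtraction of $u$. Let $\tilde Z_i=Z_i-u\zeta_i^T$. By (2.2) and steps 1 and 3,
$$\tilde z_i=2\tilde u_i-\tilde z_{i-1},\qquad\tilde Z_i=\tilde Z_{i-1}+2\tilde u_it_i^T,\qquad\tilde z_{i-1}+\tilde Z_{i-1}t_i=\tfrac12s_i\cot^2\theta\;\tilde u_i^{md}.$$
Set $V_i=\|A\tilde Z_i\|_F^2-\|A\tilde z_i\|^2$. Then $V_0=0$ because $\|\zeta_0\|=1$. Since $\|t_i\|=1$, the terms $4\|A\tilde u_i\|^2$ cancel in $V_i-V_{i-1}$, leaving
$$V_i-V_{i-1}=4\big\langle A\tilde u_i,A(\tilde Z_{i-1}t_i+\tilde z_{i-1})\big\rangle=2s_i\cot^2\theta\,\langle A\tilde u_i,A\tilde u_i^{md}\rangle.$$
By (2.2), the first column of $\tilde Z_N$ is $\cot\theta\,(u^{ag}-u)$. Hence
$$\sum_is_i\langle A\tilde u_i,A\tilde u_i^{md}\rangle=\tfrac12\tan^2\theta\,V_N\ge\tfrac12\|A(u^{ag}-u)\|^2-\tfrac12L\tan^2\theta\,\|\tilde z_N\|^2.$$
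As $H$ is quadratic, $\nabla H(u_i^{md})=\nabla H(u)+A^TA\tilde u_i^{md}$. Adding $\langle\nabla H(u),u^{ag}-u\rangle$ to both sides therefore gives
$$\sum_is_i\langle\nabla H(u_i^{md}),\tilde u_i\rangle\ge H(u^{ag})-H(u)-\tfrac12L\tan^2\theta\,\|\tilde z_N\|^2.\tag{3.1}$$

The optimality condition of step 2 reads
$$\langle\nabla H(u_i^{md}),\tilde u_i\rangle+\langle\nu_i,B\tilde u_i\rangle\le\eta_i\langle z_{i-1}-u_i,\tilde u_i\rangle=\frac{\eta_i}4\big(\|\tilde z_{i-1}\|^2-\|\tilde z_i\|^2\big).$$
Multiply by $s_i$ and sum, noting that $s_i\eta_i=2L\tan^2\theta$ and $\tilde z_0=-u$. Together with (3.1), this proves the lemma. $\square$

**Lemma 3.2.** *The output of Algorithm 1 satisfies*
$$\psi(Bu^{ag})-\psi(Bu)-T\le\frac\gamma4\Big(\rho\|Bu\|^2+\frac{\Delta^2}\rho\Big).$$

*Proof.* Let $w=Bu$ and $\lambda\in\partial\psi(Bu^{ag})$, so that $\|\lambda\|\le\Delta$. Put $w_\pm=w\pm\lambda/\rho$ and
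$$a_i=\frac\rho4\|x_i-w_-\|^2,\qquad b_i=\frac\rho4\|y_i-w_+\|^2,\qquad\delta=\psi(Bu^{ag})-\psi(w)-\langle\lambda,Bu^{ag}-w\rangle.$$
Convexity gives $\delta\le0$. From $x_i=Bu_i-\nu_i/\rho$ and $y_i=Bu_i+\nu_i/\rho$ we get $a_i-b_i=\langle\lambda-\nu_i,Bu_i-w\rangle$ for $i\ge1$. Thus
$$\psi(Bu^{ag})-\psi(w)-T=\delta+\sum_{i=1}^Ns_i(a_i-b_i).\tag{3.2}$$

For $i\ge0$ let $\lambda_i=\rho(y_i-w_i)\in\partial\psi(w_i)$. The subgradient inequalities at $w_i$ and at $Bu^{ag}$ yield
$$b_i-\frac\rho4\|2w_i-y_i-w_-\|^2=\langle\lambda_i-\lambda,w_i-w\rangle\ge\delta.\tag{3.3}$$
Since $s_i\le\gamma$, step 4 forms a convex combination. By (3.3), $\gamma a_{i+1}\le(\gamma-s_i)a_i+s_i(b_i-\delta)$, that is,
$$s_i(a_i-b_i+\delta)\le\gamma(a_i-a_{i+1}).$$
Sum this over $1\le i<N$ and add $s_N(a_N-b_N)\le\gamma a_N$. As $s_N=\gamma$, we obtain
$$\sum_{i=1}^Ns_i(a_i-b_i)+(1-\gamma)\delta\le\gamma a_1.$$

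The point $x_1$ is the midpoint of $0$ and $2w_0-y_0$. So (3.3) with $i=0$ gives $a_1\le\frac\rho8(\|w_-\|^2+\|w_+\|^2)-\delta/2$. Consequently
$$\sum_{i=1}^Ns_i(a_i-b_i)+\Big(1-\frac\gamma2\Big)\delta\le\frac\gamma4\Big(\rho\|w\|^2+\frac{\|\lambda\|^2}\rho\Big).$$
The lemma follows from (3.2) and $\delta\le0$. $\square$

Adding the two estimates gives the upper bound.

**Theorem 3.3.** *Let $\|A\|^2\le L$ and let $\psi$ be convex and $\Delta$-Lipschitz. For every $u\in U$, Algorithm 1 satisfies*
$$F(u^{ag})-F(u)\le\frac{L\tan^2\theta}2\|u\|^2+\frac{\gamma(\theta)}4\Big(\rho\|Bu\|^2+\frac{\Delta^2}\rho\Big).$$
*If $\rho=\Delta/R$ and $\theta$ attains the minimum defining $E_N$, the error is at most $E_N$ on every problem in $\mathcal P$.*

## 4. Lower bounds

We first construct a chain in $\mathbb R^{N+1}$, with coordinates numbered $0,\dots,N$. Any point whose last coordinate vanishes will have error at least (1.5). We then hide the chain with random rotations.

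**Lemma 4.1.** *Let $S,M>0$ and $g=E_N(S,M)$. There exist $\theta\in I_N$, $\beta\in\mathbb R$, and nonnegative numbers $\tau$, $k_i,h_i$ $(1\le i\le N)$ and $m_i,\mu_i$ $(0\le i\le N)$ with the following properties. Define the symmetric matrix $K$ and the function $q$ by*
$$y^TKy=\sum_{i=1}^Nk_i\xi_{i-1}\xi_i\Big(\frac{y_{i-1}}{\xi_{i-1}}-\frac{y_i}{\xi_i}\Big)^2,\qquad q(y)=\tfrac12y^TKy-\beta y_0.\tag{4.1}$$
*Then, for all $y\in\mathbb R^{N+1}$:*

(a) $\sum m_i=S$, $\ 2\sum h_i=M$, *and* $y^TKy\le\sum m_iy_i^2$;

(b) $\nabla q(\mathbf 1)=-\mu$ *and* $\sum\mu_i\le2g$;

(c) $q(y)-q(\mathbf 1)+\sum h_i(y_{i-1}-y_i)\ge g-\tau y_N$.

*Proof.* For any $\theta$ and any $k\ge0$, set $k_0=k_{N+1}=0$ and omit the terms containing these factors. The matrix $K$ is tridiagonal and positive semidefinite, with
$$K\xi=0,\qquad K_{i-1,i}=-k_i,\qquad K_{ii}=(k_i\xi_{i-1}+k_{i+1}\xi_{i+1})/\xi_i.$$
Let $m_i=K_{ii}+k_i+k_{i+1}$, which is linear in $k$. Then
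$$\sum m_iy_i^2-y^TKy=\sum k_i(y_{i-1}+y_i)^2\ge0.$$

*Step 1: choice of $\theta$, $k$ and $h$.* Let $J(\theta)$ be the set of maximizers in (1.4). When $\theta=\pi/(4N+2)$, we also include $N$ in $J(\theta)$. For that $\theta$ we have $\varphi_N-\varphi_0=2N\theta$, so Lemma 2.1 forces $\varphi_i=(2i+1)\theta$ for all $i$.

For $j\in J(\theta)$, define the *basic pair* $(k,h)$ by
$$(k_i,h_i)=(1,0)\quad(i\le j),\qquad(k_i,h_i)=(0,\ 2\tan\theta/\xi_j)\quad(i>j).$$
It satisfies
$$k_i>0\Rightarrow\varphi_i-\varphi_{i-1}=2\theta,\qquad h_i>0\Rightarrow s_i=\gamma,\tag{4.2}$$
$$2\tan\theta\,(k_i-k_{i+1})=\xi_i(h_{i+1}-h_i)\qquad(1\le i<N),\tag{4.3}$$
$$k_i(\xi_i-\xi_{i-1})\ge k_{i+1}(\xi_{i+1}-\xi_i)\qquad(1\le i\le N).\tag{4.4}$$
The last property holds because $\xi_i=\sin((2i+1)\theta)/\cos\theta$ is increasing and concave for $i\le j$. All three properties pass to nonnegative combinations of basic pairs with the same $\theta$.

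Let $\pi_j(\theta)$ be the ratio $\sum m_i/(\sum m_i+2\sum h_i)$ for the basic pair $j$. It is continuous on the closed set $\{\theta\in I_N:j\in J(\theta)\}$. Also $\pi_0=0$ and $\pi_N=1$. Consider the two sets
$$\Big\{\theta:\ \pi_j(\theta)\ge\tfrac S{S+M}\text{ for some }j\in J(\theta)\Big\},\qquad\Big\{\theta:\ \pi_j(\theta)\le\tfrac S{S+M}\text{ for some }j\in J(\theta)\Big\}.$$
They are closed and cover $I_N$. The first contains $\pi/(4N+2)$. The second contains $\pi/6$, because $0\in J(\pi/6)$. Since $I_N$ is connected, they share a point $\theta$. At this point a nonnegative combination of at most two basic pairs has $\sum m_i=S$ and $2\sum h_i=M$. This proves (a).

*Step 2: the profile minimizes the truncated chain.* Put $\beta=(K\chi)_0+h_1$ and
$$G(y)=q(y)+\sum h_i(y_{i-1}-y_i).$$
If $k_i>0$, then (4.2) gives $\chi_{i-1}\xi_i-\chi_i\xi_{i-1}=\sin2\theta/\cos^2\theta=2\tan\theta$. Hence
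$$\xi_i(K\chi)_i=2\tan\theta\,(k_{i+1}-k_i).$$
By (4.3) and the choice of $\beta$, we get $\partial_iG(\chi)=0$ for $0\le i<N$. The remaining derivative is $\partial_NG(\chi)=-\tau$, where $\tau=k_N\chi_{N-1}+h_N\ge0$. Since $G$ is convex and $\chi_N=0$,
$$G(y)\ge G(\chi)-\tau y_N\qquad\text{for all }y.\tag{4.5}$$

*Step 3: the value of $G(\chi)$.* Take any $\theta'\in I_N$, and mark its profile quantities with primes. We have $\chi_i'^2+\xi_i'^2=1+\tan^2\theta'$ and $\cos2\theta'/\cos^2\theta'=1-\tan^2\theta'$. By Lemma 2.1,
$$\begin{aligned}\chi'^TK\chi'+\xi'^TK\xi'-\mathbf 1^TK\mathbf 1&=\tan^2\theta'\sum K_{ii}+2\sum k_i\Big(1-\frac{\cos(\varphi_i'-\varphi_{i-1}')}{\cos^2\theta'}\Big)\\&\le\tan^2\theta'\Big(\sum K_{ii}+2\sum k_i\Big)=S\tan^2\theta'.\end{aligned}$$
Also $\xi'^TK\xi'\ge0$, $\chi_0'=1$ and $\sum h_is_i'\le M\gamma(\theta')/2$. Therefore
$$G(\chi')-G(\mathbf 1)\le\tfrac12\big(S\tan^2\theta'+M\gamma(\theta')\big).$$
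For $\theta'=\theta$ all these inequalities are equalities, by (4.2) and $K\xi=0$. Moreover, $G(\chi)\le G(\chi')$ by (4.5). So $\theta$ attains the minimum in (1.5), and $G(\chi)-G(\mathbf 1)=g$. Now (4.5) is (c).

*Step 4: the gradient at $\mathbf 1$.* Define $\mu=-\nabla q(\mathbf 1)$. Then $\mu_0=k_1s_1+h_1\ge0$, and $\mu_i\ge0$ for $i\ge1$ by (4.4). The identity $\langle\nabla G(\chi),\chi\rangle=0$ gives $\beta=\chi^TK\chi+M\gamma/2$. Thus
$$\sum\mu_i=\beta-\mathbf 1^TK\mathbf 1=S\tan^2\theta+M\gamma/2\le2g.\qquad\square$$

The next lemma says that a vector can be followed through random rotations only by applying them in order.

**Lemma 4.2.** *Let $O_1,\dots,O_r$ be independent Haar distributed orthogonal $d\times d$ matrices. Set $e_0=e$ and $e_t=O_te_{t-1}$. A randomized procedure makes $\ell<d$ queries, each either forward ($v\mapsto O_tv$) or backward ($v\mapsto O_t^Tv$). The vectors are chosen adaptively, but the sequence of indices and directions is fixed. Suppose this sequence has no subsequence of forward queries to $O_1,\dots,O_r$ in this order. Then every output $v$ with $\|v\|\le1$ satisfies*
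$$\mathbb E\langle v,e_r\rangle^2\le\frac{(\ell+1)^r}{d-\ell}.$$

*Proof.* At any moment, let $X_t$ be the span of the inputs of the forward queries to $O_t$ and the answers of the backward queries to $O_t$. We use the standard consequence of Haar invariance, obtained by induction on the number of queries. Given the seed and the answers so far, the matrices remain independent, $O_t$ is known on $X_t$, and $O_t$ maps $X_t^\perp$ onto $(O_tX_t)^\perp$ by a uniformly distributed isometry.

Put $n_0=0$. Let $n_t$ be the position of the first forward query to $O_t$ after position $n_{t-1}$, with $n_t=\infty$ if there is none. By assumption $n_r=\infty$. We prove by induction on $t\ge1$ that
$$\mathbb E\langle v,e_t\rangle^2\le\frac{(\ell+1)^t}{d-\ell}\tag{4.6}$$
whenever $\|v\|\le1$ and $v$ is determined by the seed and the answers before position $n_t$.

Let $P$ be the orthogonal projection onto $X_t$ as it stands after those answers. Condition on them, on the seed and on $e_{t-1}$. Then $O_t(I-P)e_{t-1}$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d-\ell$. Hence
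$$\mathbb E\langle v,e_t\rangle^2\le\mathbb E\|Pe_{t-1}\|^2+\frac1{d-\ell}.\tag{4.7}$$

Orthonormalize the generators of $X_t$ in chronological order, recording a zero vector when a query adds nothing. Let $b$ be one of the resulting vectors.

* If $b$ comes from a forward query, that query precedes position $n_{t-1}$, by the definition of $n_t$. This is impossible for $t=1$. For $t>1$, induction gives $\mathbb E\langle b,e_{t-1}\rangle^2\le(\ell+1)^{t-1}/(d-\ell)$.
* If $b$ comes from a backward query, condition on the past and on $e_{t-1}$. Then $b$ is zero or uniform on the unit sphere of a subspace of dimension at least $d-\ell$. So $\mathbb E\langle b,e_{t-1}\rangle^2\le1/(d-\ell)$.

There are at most $\ell$ such vectors. Since $\ell(\ell+1)^{t-1}+1\le(\ell+1)^t$, (4.7) implies (4.6). $\square$

We can now prove that Theorem 3.3 is sharp.

**Theorem 4.3.** *Consider any $N$-step method, deterministic or randomized, and any $\varepsilon_0>0$.*

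(a) *There is a problem in $\mathcal P$, with $U$ a product of balls, on which the expected error is at least $E_N-\varepsilon_0$. Hence the minimax expected error over $\mathcal P$ equals $E_N$.*

(b) *If $\Delta R>2E_N$, there is a problem in $\mathcal P$ with $U=\mathbb R^n$ on which the expected error is at least $(1-2/N)E_N-\varepsilon_0$.*

*Proof.* Take a small $\varepsilon>0$. Apply Lemma 4.1 with $S=LD^2-(N+1)\varepsilon$ and
$$M=\Delta R\ \text{ in case (a)},\qquad M=\Delta R-2E_N-(N+1)\varepsilon\ \text{ in case (b)}.$$
Then $g=E_N(S,M)\le E_N$. As $\varepsilon\to0$, $g$ tends to $E_N$ in case (a). In case (b) its limit is at least $(1-2/N)E_N$, because $\gamma\le2/N$. It therefore suffices to force an expected error arbitrarily close to $g$.

*Step 1: the problem.* Let $O_1,\dots,O_{2N+1}$ be orthogonal $d\times d$ matrices and $W_t=O_t\cdots O_1$. Write $u=(u^0,\dots,u^N)$ with $u^i\in\mathbb R^d$, and put
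$$r_i=\sqrt{\frac{m_i+\varepsilon}L},\qquad y^i=\frac{W_{2i+1}^Tu^i}{r_i},\qquad\kappa=\sqrt{\frac R\Delta}.$$
Define the data blockwise, with $1\le i\le N$:
$$\begin{aligned}(Au)^0&=\sqrt\varepsilon\,y^0,&f^0&=\frac{\varepsilon+\beta}{\sqrt\varepsilon}\,e,\\(Au)^i&=\sqrt{k_i\xi_{i-1}\xi_i}\;W_{2i}\Big(\frac{y^{i-1}}{\xi_{i-1}}-\frac{y^i}{\xi_i}\Big),&f^i&=0,\\(Bu)^i&=\kappa\sqrt{h_i}\,\big(W_{2i}y^{i-1},\ W_{2i}y^i\big),&\psi(w)&=\frac1\kappa\sum_{i=1}^N\sqrt{h_i}\,\|w^{i,1}-w^{i,2}\|.\end{aligned}$$
Here $w^{i,1},w^{i,2}\in\mathbb R^d$ are the two halves of block $i$. Thus $\psi(Bu)=\sum h_i\|y^{i-1}-y^i\|$.

In case (a), let $U=\{u:\|u^i\|\le r_i\text{ for all }i\}$.

In case (b), let $U$ be the whole space. For $0\le i\le N$, append to $Bu$ the block $\hat w^i=\kappa\sqrt{\mu_i+\varepsilon}\,u^i/r_i$, and add to $\psi$ the term
$$\kappa^{-1}\sqrt{\mu_i+\varepsilon}\,\big(\|\hat w^i\|-\kappa\sqrt{\mu_i+\varepsilon}\big)_+.$$
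This adds $\sum(\mu_i+\varepsilon)(\|y^i\|-1)_+$ to $\psi(Bu)$. In both cases $f$, $U$ and $\psi$ do not depend on the matrices $O_t$.

*Step 2: the problem belongs to $\mathcal P$.* Let $u^*$ be the point with $y^i=e$ for all $i$. Lemma 4.1(a), applied to each of the $d$ coordinates, gives
$$\|Au\|^2\le\sum(m_i+\varepsilon)\|y^i\|^2=L\|u\|^2,\qquad\|u^*\|^2=\sum r_i^2=D^2.$$
Let $\bar M=2\sum h_i$ in case (a) and $\bar M=2\sum h_i+\sum(\mu_i+\varepsilon)$ in case (b). By Lemma 4.1(a) and (b), $\bar M\le\Delta R$. Hence $\|Bu^*\|^2=\kappa^2\bar M\le R^2$. By the Cauchy–Schwarz inequality, $\psi$ has Lipschitz constant at most $\sqrt{\bar M}/\kappa\le\Delta$.

It remains to check that $u^*$ is optimal. Write $\bar y=(\langle y^i,e\rangle)_{i=0}^N$. Block $0$ contributes $\frac\varepsilon2\|y^0-e\|^2-\beta\bar y_0$ to $H$, up to a constant. Since $K$ is positive semidefinite, Lemma 4.1(b) gives
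$$H(u)-H(u^*)\ge q(\bar y)-q(\mathbf 1)\ge-\sum\mu_i(\|y^i\|-1)_+.\tag{4.8}$$
Also $\psi(Bu^*)=0$. In both cases it follows that
$$F(u)-F(u^*)\ge\varepsilon(\|y^N\|-1)_+\qquad(u\in U),\tag{4.9}$$
so $u^*$ is a minimizer.

*Step 3: a small error requires the last direction.* We have $\psi(Bu)\ge\sum h_i(\bar y_{i-1}-\bar y_i)$. The first inequality of (4.8) and Lemma 4.1(c) then give $F(u)-F(u^*)\ge g-\tau\bar y_N$. If $\|y^N\|>1+g/\varepsilon$, the error is at least $g$ by (4.9). Let $v=u^N/\|u^N\|$, with $v=0$ when $u^N=0$. For every $u\in U$ we obtain
$$F(u)-F(u^*)\ge g-\tau(1+g/\varepsilon)\,|\langle v,W_{2N+1}e\rangle|.\tag{4.10}$$

*Step 4: the last direction cannot be found.* Let the $O_t$ be independent and Haar distributed. On block $i$, the matrix $B^TB$ is a multiple $\omega_iI$ of the identity, with $\omega_i$ independent of the $O_t$. Its off-diagonal blocks vanish. So block $i$ of the solution of (1.7) is
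$$\frac{(\eta z+\rho B^Tw)^i}{\eta+\rho\omega_i},\tag{4.11}$$
projected onto the ball of radius $r_i$ in case (a). One iteration can thus be simulated by products with $A$, $A^T$, $B^T$ and $B$, in this order.

Observe that
$$y^0=O_1^Tu^0/r_0,\qquad W_{2i}y^{i-1}=O_{2i}u^{i-1}/r_{i-1},\qquad W_{2i}y^i=O_{2i+1}^Tu^i/r_i.$$
A product with $A$ or $B$ therefore needs forward queries only at even indices. A product with $A^T$ or $B^T$ needs forward queries only at odd indices. Each product queries each matrix at most once, so $\ell\le4N(2N+1)$ queries suffice in total.

Within one iteration, no even forward query lies between two odd forward queries. A subsequence of forward queries to $O_1,\dots,O_{2N+1}$ would need its $N+1$ odd terms to lie in distinct iterations. There are only $N$ iterations, so Lemma 4.2 applies with $r=2N+1$.

Hence the expectation of the last term of (4.10), at the output of the method, tends to zero as $d\to\infty$. Some realization of the $O_t$ gives an expected error, over the seed alone, at least as large as the average. This proves both lower bounds. The equality in (a) follows from Theorem 3.3. $\square$

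Theorem 4.3 charges for every call, including those in rejected line search trials. For the scheme (1.2), the bound holds even if all trials are free.

**Corollary 4.4.** *For every $\varepsilon_0>0$ there is a problem in $\mathcal P$, with $U$ a box in $\mathbb R^{N+1}$, such that (1.2) started from zero satisfies*
$$F(u_{N+1}^{ag})-F(u^*)\ge E_N-\varepsilon_0$$
*for all $\alpha_i\in[0,1]$ and all positive $\eta_i,\rho_i^u,\rho_i^w,\rho_i^\lambda$, however they are selected.*

*Proof.* Use the problem of case (a) with $d=1$, all $O_t=1$, and $\varepsilon$ small. We claim that $u_{i+1}$ and $u_{i+1}^{ag}$ are supported on coordinates below $i$, and that $w_{i+1}$ and $\lambda_{i+1}$ are supported on blocks up to $i$. This is clear for $i=0$.

Assume the claim for $i-1$. Then $\nabla H(u_i^{md})$, $B^Tw_i$ and $B^T\lambda_i$ are supported on coordinates below $i$. By (4.11), so is $u_{i+1}$. Hence $Bu_{i+1}$ is supported on blocks up to $i$. The proximal map of $\psi$ acts blockwise and preserves zero blocks, which proves the claim for $i$.

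Coordinate $N$ of $u_{N+1}^{ag}$ is therefore zero, and (4.10) gives an error of at least $g$. $\square$

## 5. The optimal constants

To read off the behavior of $E_N$, we compare it with a continuous version. For $\varphi\in(0,\pi/2]$ put
$$\omega(\varphi)=\varphi+\cot\varphi,\qquad\Gamma(\varphi)=\cos\varphi+\varphi\sin\varphi,$$
and let
$$\Phi(x)=\inf_{\varphi}\Big\{\frac{\omega(\varphi)^2LD^2}{8x^2}+\frac{\Gamma(\varphi)\Delta R}{2x}\Big\}.$$
The function $\omega$ decreases from $\infty$ to $\pi/2$, and $\Gamma$ increases from $1$ to $\pi/2$.

The line $\Gamma(\varphi)(1-t)$ is tangent to $\cos(\omega(\varphi)t)$ at $t=\varphi/\omega(\varphi)$. By concavity of the cosine on $[0,\pi/2]$, $\Gamma(\varphi)$ is the smallest constant $\Gamma$ for which
$$\cos\min\{\omega(\varphi)t,\pi/2\}\le\Gamma\cdot(1-t)\qquad(0\le t\le1).\tag{5.1}$$

**Lemma 5.1.** $\Phi(N+\frac32)\le E_N\le\Phi(N)$.

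*Proof.* For the upper bound, fix $\varphi$ and write $\omega=\omega(\varphi)$. Let $\theta=\min\{\arctan(\omega/2N),\pi/6\}$. The inequality $\tan x\le x/(1-2x/\pi)$ gives
$$\tan\frac\pi{4N+2}\le\frac\pi{4N}\le\frac\omega{2N},$$
so $\theta\in I_N$. It suffices to show $\gamma(\theta)\le\Gamma(\varphi)/N$. This is clear if $\theta=\pi/6$, where $\gamma=1/N$. Assume therefore that $\tan\theta=\omega/2N$.

Consider an index $j<N$ with $c_j>0$. For $i\le j$, consecutive points $(c_i,\sqrt{1+\tan^2\theta-c_i^2})$ are at distance $2\tan\theta$. Deleting $\tan^2\theta$ under the root moves them to the unit circle. It does not decrease these distances, since the square root is concave. Arcs are longer than chords, so $\arccos c_j\ge2j\tan\theta=\omega j/N$. By (5.1), $c_j\le\Gamma(\varphi)(N-j)/N$, as required.

For the lower bound, fix $\theta\in I_N$ and put $N'=N+\frac32$. We claim that
$$\cos\min\{2\theta x,\pi/2\}\le(N'-x)\gamma(\theta)\qquad(0\le x\le N').$$
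For $x<\frac12$ this follows from $N\gamma\ge1$. For $x\ge N+\frac12$ the left side is zero. Otherwise take $j=\lfloor x-\frac12\rfloor$. The left side is then at most $c_j\le(N-j)\gamma\le(N'-x)\gamma$.

Choose $\varphi$ with $\omega(\varphi)=2N'\theta$. The claim and the minimality in (5.1) give $\gamma(\theta)\ge\Gamma(\varphi)/N'$. Also $\tan\theta\ge\omega(\varphi)/(2N')$. Substituting into (1.5) proves the lower bound. $\square$

**Theorem 5.2.** *The following statements hold for $N$-step methods on $\mathcal P$, and also on the subclass with $U=\mathbb R^n$.*

(a) *For fixed $L,D,R,\Delta>0$ and $N\to\infty$, the minimax expected error is*
$$\frac{\Delta R}{2N}+\sqrt{\frac{LD^2\Delta R}8}\;N^{-3/2}+O(N^{-2}).$$

(b) *A worst-case expected error of at most $C_1LD^2/N^2+C_2\Delta R/N$ is achievable for all $N$ and all $L,D,R,\Delta>0$ if and only if $(C_1,C_2)$ satisfies (1.6).*

*Proof.* By Theorems 3.3 and 4.3 and Lemma 5.1, both minimax errors are at most $\Phi(N)$. Both are at least $(1-2/N)\Phi(N+\frac32)$ when $\Delta R>2E_N$.

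(a) The condition $\Delta R>2E_N$ holds for large $N$. Substitute $z=2(\Gamma(\varphi)-1)\in(0,\pi-2]$. Near zero, $z=\varphi^2+O(\varphi^4)$ and $\omega^2=\varphi^{-2}+O(1)$. So $\omega^2-1/z$ is bounded on $(0,\pi/2]$, and
$$\Phi(x)=\frac{\Delta R}{2x}+\inf_{0<z\le\pi-2}\Big\{\frac{LD^2}{8x^2z}+\frac{\Delta R\,z}{4x}\Big\}+O(x^{-2}).$$
For large $x$ the infimum is attained in the interior and equals $\sqrt{LD^2\Delta R/8}\;x^{-3/2}$. Replacing $x=N$ by $N+\frac32$, or multiplying by $1-2/N$, changes the value by $O(N^{-2})$.

(b) Sufficiency follows from Theorem 3.3 and $E_N\le\Phi(N)$.

For necessity, let $\mathcal C$ be the set of pairs satisfying (1.6). Fix $a,b>0$ and take $LD^2=aN^2$, $\Delta R=bN$. Then $E_N$ stays bounded, so $\Delta R>2E_N$ for large $N$. Letting $N\to\infty$ in the lower bound gives
$$aC_1+bC_2\ge\inf_{(C_1',C_2')\in\mathcal C}(aC_1'+bC_2').\tag{5.2}$$

The curve $(\omega^2/8,\Gamma/2)$ has slope $-2\varphi\sin\varphi\tan\varphi/\omega(\varphi)$. As its first coordinate increases, $\varphi$ decreases and this slope increases. Hence $\mathcal C$ is closed and convex. It is also closed under increasing either coordinate.

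A point outside $\mathcal C$ could therefore be strictly separated from it by some $(a,b)\ge0$. Since $\mathcal C$ lies in the positive quadrant, a small increase of $a$ and $b$ preserves the separation. This contradicts (5.2). $\square$

## 6. Conclusions

For methods that alternate one gradient with one exact solve, the best worst-case error on (1.1) under the bounds (1.3) is (1.5), and Algorithm 1 attains it. Randomization does not lower this value. Neither does any choice of stepsizes, penalties or acceleration parameters in (1.2), with any amount of backtracking. The constants of [3] can be improved up to the curve (1.6) and no further. In particular, no method of this kind guarantees $\Delta R/(2N)+O(N^{-2})$.

These are worst-case statements over all $B$ and all Lipschitz convex $\psi$, and the bound for general methods uses very large dimensions. They do not exclude faster convergence for a particular regularizer such as total variation, or for a different ordering of the calls. For $U=\mathbb R^n$ and $\Delta R>2E_N$, we have determined the finite-$N$ value only up to the factor $1-2/N$.
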